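# ON THE FALSE CONVERGENCE OF NEWTON-TYPE METHODS THAT AVOID THE SECOND DERIVATIVE

Claude

*Autonomous unpublished manuscript*

**Abstract.** Wu and Zhao [15], and Argyros and Hilout [2], gave semilocal convergence criteria for a method that reaches order three without second derivatives. When such criteria fail, Newton's method still has one guarantee: if its iterates converge, their limit is a solution. We show that this guarantee characterizes it.

Consider any locally convergent method without memory that is built rationally from values of $f$ and $f'$ at $s$ points, and is invariant under scaling of $f$ and affine changes of the variable. Unless it is Newton's method with a constant relaxation factor, there is in every degree $D\ge 5s$ a nonempty open set of complex polynomials for which it converges to a non-solution from an open set of starting points. If $f''$ is allowed, this failure can be avoided at every order of convergence.

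For the variants of Newton's method based on positive quadrature rules, including the method of [2], [15], the failure occurs for the generic complex polynomial system of each degree at least three, in every dimension.

*2020 Mathematics Subject Classification.* 65H05, 65H10, 65J15, 37F10.

*Key words and phrases.* Newton-type methods, multipoint methods, affine invariance, extraneous fixed points, Banach space.

## 1. Introduction

This paper is about what can be concluded from the convergence of an iterative method for the equation

$$F(x)=0, \tag{1.1}$$

where $F$ is a continuously differentiable operator between Banach spaces $\mathcal X$ and $\mathcal Y$.

Weerakoon and Fernando [14] and Frontini and Sormani [5], [6] raised the order of Newton's method by means of quadrature. Let $\omega_i>0$ be finitely many weights with sum one, and let $\theta_i\in[0,1]$ be nodes, not all zero. The quadrature Newton method (QNM) is

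$$d_n=-F'(x_n)^{-1}F(x_n),\qquad x_{n+1}=x_n-\Big(\sum_i\omega_iF'(x_n+\theta_id_n)\Big)^{-1}F(x_n).$$

For smooth $F$ it has order three when $\sum\omega_i\theta_i=1/2$. The trapezoidal rule gives the Newton-type method (NTM)

$$y_n=x_n-F'(x_n)^{-1}F(x_n),\qquad x_{n+1}=x_n-2\,(F'(x_n)+F'(y_n))^{-1}F(x_n).$$

Wu and Zhao [15] proved a Kantorovich-type theorem for (NTM). Argyros and Hilout [2] put it in affine invariant form and found further sufficient conditions. These results suggest that (NTM) gives third order without $F''$ and with no loss of reliability.

The constants in such conditions are often unknown, and one simply iterates until the steps are small. For Newton's method, the identity

$$F(x_n)=-F'(x_n)(x_{n+1}-x_n) \tag{1.2}$$

shows that every limit is a solution. Now take the test equation $x^3-2x-5=0$ of [2], [15], but start at $0$ instead of $2$. Then (NTM) produces

$$0,\quad .6780,\quad .7277,\quad .7483,\ \dots$$

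This sequence converges to $\sqrt{2/3}$, where the residual is about $-6.09$ (see Example 3.4).

We say that a method *converges falsely* for $F$ if there is a nonempty open set of starting points from each of which the iteration is well defined and converges to a point that does not solve (1.1).

Can a better formula reach order three from $F$ and $F'$ without this defect? We consider all rational multipoint methods without memory, as they act on a complex polynomial $f$. Such a method (RM) uses $s=k+1$ nodes:

$$z_j=x_n+\rho_j(a,b),\qquad a_j=f(z_j),\qquad b_j=f'(z_j)\qquad(0\le j\le k),$$

$$x_{n+1}=x_n+S(a,b).$$

**Conditions 1.1.**

(H1) *The functions $\rho_0=0,\rho_1,\dots,\rho_k$ and $S\neq0$ are rational in $a=(a_0,\dots,a_k)$ and $b=(b_0,\dots,b_k)$. The $\rho_j$ are distinct, and $\rho_j$ involves only variables of index less than $j$.*

(H2) *Each of these functions satisfies $\varphi(\lambda a,\mu b)=(\lambda/\mu)\,\varphi(a,b)$ for $\lambda,\mu\ne0$.*

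(H3) *For each $D\ge5s$ and generic $f$ of degree $D$, every root $x^\star$ is attracting. That is, the step, as a rational function $S_f$ of $x_n$, satisfies $S_f(x^\star)=0$ and $|1+S_f'(x^\star)|<1$.*

Here *generic* means outside a proper algebraic subset. Condition (H2) is affine invariance: the nodes and iterates transform in the natural way when $f(x)$ is replaced by $\lambda f(\alpha x+\beta)$. The class contains (QNM), the harmonic mean method, the methods of Potra–Pták, Ostrowski and Jarratt, and the Kung–Traub methods that use $f'$ [8].

In Section 2 we prove that the relaxed Newton methods are the only members of this class that never converge falsely. We also show that the obstruction disappears once $f''$ is available. In Section 3 we show that false convergence of (QNM) is generic for complex polynomial systems of degree at least three. We give real and infinite dimensional versions under further hypotheses.

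Fixed points that are not roots have been studied for many individual scalar methods and families; see Vrscay and Gilbert [13] and the survey [1]. They can be attracting for Schröder's methods. They are repelling for König's methods, which include Halley's method and use higher derivatives [3], [13]. We know of no earlier classification over all multipoint formulas.

McMullen [9] proved that no purely iterative rational algorithm is generally convergent in degree at least four. His theorem applies to Newton's method too, so it does not distinguish failure to converge from convergence to a wrong answer. We borrow from [9] the observation that an algebraically varying multiplier which omits a disc is constant. For systems, convergence to singular points caused by step size control is studied in [4], [7]. The methods considered here have no step size control.

## 2. False Convergence Analysis I: the Methods (RM)

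Let $\mathcal P_D$ denote the set of complex polynomials of degree $D$. The main result is the following.

**Theorem 2.1.** *Let (RM) have $s$ nodes and satisfy Conditions 1.1. Then exactly one of the following holds.*

(a) *$S=-\lambda a_0/b_0$ with $|1-\lambda|<1$. The method is the relaxed Newton method, and every finite limit of its iterates is a root.*

(b) *For every $D\ge5s$, there is a nonempty open set of polynomials in $\mathcal P_D$ for which (RM) converges falsely.*

*In particular, (b) holds for every such method of order greater than two.*

*Proof.* Fix $D\ge5s$. Rational functions are always written in lowest terms.

**Step 1. Reductions.** Call $(a,b)$ *regular* if $a_0\neq0$ and the numbers $\rho_j(a,b)$ are defined and distinct. For $k\ge1$, this is a nonempty Zariski open condition on the variables of index less than $k$. If $f$ has value $a_j$ and derivative $b_j$ at $x+\rho_j(a,b)$ for every $j$, then (RM) at $x$ produces exactly these nodes and data. We shall use that any $D$ or fewer Hermite interpolation conditions can be met by an element of $\mathcal P_D$.

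Call $f$ *admissible* if a step of (RM) can be carried out, with $S\ne0$, at some point. A step can then be carried out at all but finitely many points, and $S_f\not\equiv0$. By interpolation, the admissible polynomials form a nonempty Zariski open subset of $\mathcal P_D$.

A *trap* of an admissible $f$ is a point $c\in\mathbb C$ with $f(c)\ne0$ and $S_f(c)=0$, such that

$$0<|1+S_f'(c)|<1\qquad\text{or}\qquad S_f'(c)=0. \tag{2.1}$$

In the first case, a small punctured disc about $c$ is mapped into itself by $x+S_f(x)$ and is attracted to $c$. In the second case, the Leau–Fatou flower theorem [10, §10] gives an open petal with the same properties inside any punctured disc about $c$. Either set can be chosen to avoid the finitely many points where (RM) is undefined. So a trap implies false convergence.

Traps depend only on $f$ and $S_f$, and admissibility is generic. We may therefore discard final nodes until $S$ involves $a_k$ or $b_k$. If then $k=0$, conditions (H2) and (H3) give the formula in (a), and the assertion on limits follows as in (1.2).

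From now on let $k\ge1$, and write $S=P/Q$. We must find a nonempty open set of polynomials that have traps.

**Step 2. The case where $P$ involves $a_k$ or $b_k$.** Let $h$ be an irreducible factor of $P$ that involves one of these variables. Let $\nu$ be its multiplicity, and put $Z=\{h=0\}$. We shall place the data on $Z$, and then adjust the multiplier through values of $f''$, which the method does not see.

Define derivations $X_0,\dots,X_k$ of $\mathbb C(a,b)$, recursively in $j$, by

$$X_ib_j=\delta_{ij},\qquad X_ia_j=b_j\,X_i\rho_j. \tag{2.2}$$

By induction, $X_i\rho_j$ involves only indices less than $j$, and it vanishes for $j\le i$. Hence, if $\varphi$ involves only indices at most $l$,

$$X_l\varphi=\frac{\partial\varphi}{\partial b_l}. \tag{2.3}$$

If in addition $\varphi$ does not involve $b_l$, then

$$X_i\varphi=b_l\,(X_i\rho_l)\,\frac{\partial\varphi}{\partial a_l}+(\text{terms free of }b_l). \tag{2.4}$$

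We claim that for every $j\ge1$ some $X_i\rho_j$ is nonzero, and use induction on $j$. By (H1) and (H2), $\rho_j$ is not constant. Let $l<j$ be the largest index that it involves. If it involves $b_l$, apply (2.3). Otherwise it involves $a_l$, and $l\ge1$, since a nonzero function of $a_0$ alone violates (H2). Then (2.4) and the induction hypothesis for $\rho_l$ prove the claim.

The polynomial $h$ divides no nonzero polynomial in the variables of index less than $k$. So every nonzero rational function of those variables is finite and nonzero at a generic point of $Z$.

Moreover, some $X_ih$ is nonzero at a generic point of $Z$. If $h$ involves $b_k$, this follows from (2.3), since $h$ does not divide $\partial h/\partial b_k$. If not, then $b_k$ is a free coordinate on $Z$. The assertion then follows from (2.4) and the claim, since $h$ does not divide $\partial h/\partial a_k$.

We can thus fix a regular point $(a,b)\in Z$ at which

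* $Q\ne0$ and $P/h^\nu\neq0$;
* some $X_ih$ is nonzero;
* for each $j\ge1$, some $X_i\rho_j$ is nonzero.

Let $f$ have these data at $x=0$. Denote differentiation with respect to $x$ at $0$ by a dot, and put $\beta_j=\dot b_j=f''(z_j)\dot z_j$. Then

$$\dot a_j=b_j\dot z_j,\qquad \dot z_j=1+\sum_{l<j}\Big(\frac{\partial\rho_j}{\partial a_l}\,\dot a_l+\frac{\partial\rho_j}{\partial b_l}\,\beta_l\Big). \tag{2.5}$$

These relations express $\dot z_j$ and $\dot h$ as affine functions of $\beta\in\mathbb C^{k+1}$. Comparison with (2.2) shows that the coefficients of $\beta_i$ are $X_i\rho_j$ and $X_ih$, respectively. So $\dot z_0=1$, while $\dot z_1,\dots,\dot z_k$ and $\dot h$ are nonconstant.

The vectors $\beta$ for which all $\dot z_j(\beta)\neq0$ are therefore dense. Each is realized by prescribing $f''(z_j)=\beta_j/\dot z_j(\beta)$, which makes $3(k+1)\le D$ interpolation conditions in all. Thus $\dot h$ can be given any value in a dense subset of $\mathbb C$.

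If $\nu=1$, then $S_f'(0)$ is a fixed nonzero multiple of $\dot h$, and we arrange that $0<|1+S_f'(0)|<1$. If $\nu\ge2$, we take $\dot h\ne0$, so that $S_f$ has a zero of order $\nu$. In both cases $0$ is a trap.

As a function of $x$, the factor $h$ has a simple zero at $0$, and $S/h^\nu$ is holomorphic and nonzero there. Consequently:

$$\begin{gathered}\text{every polynomial sufficiently close to } f\text{, uniformly on a disc}\\ \text{with the nodes in its interior, has a trap.}\end{gathered} \tag{2.6}$$

This proves (b) in the present case.

**Step 3. Rigidity.** For the remaining case we argue by contradiction. Suppose that the polynomials with a trap contain no nonempty open subset of $\mathcal P_D$. We show that there are constants $R$ and $L$ such that, for generic $f\in\mathcal P_D$,

$$\frac1{S_f(x)}=\sum_i\frac{r_i}{x-c_i}+\pi_f(x),\qquad \sum_i|r_i|\le R,\qquad \deg\pi_f\le L, \tag{2.7}$$

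where $\pi_f$ is a polynomial.

Write $S_f(x)=A(f,x)/B(f,x)$, with $A$ and $B$ coprime polynomials in $x$ and the coefficients of $f$. Let $V$ be the zero set of an irreducible factor of $A$ that involves $x$. Its projection to the space of polynomials is dominant. Let $V^\circ$ be the nonempty Zariski open part of $V$ where $f\in\mathcal P_D$ is admissible and $B\ne0$.

The function $\mu=\partial_x(A/B)$ is regular on $V^\circ$. By Chevalley's theorem, a regular function on an irreducible variety either is constant or omits only finitely many values.

If $V$ is the hypersurface $\{f(x)=0\}$, then (H3) forces $\mu$ to be a nonzero constant.

Otherwise, restrict $\mu$ to the dense open part of $V^\circ$ where $f(x)\ne0$. If $\mu$ were nonconstant, it would take a value with $0<|1+\mu|<1$. The resulting trap would persist under perturbation of $f$, by the implicit function theorem. If $\mu$ were identically zero, the generic $f$ would have a trap. Both are excluded, so again $\mu$ is a nonzero constant.

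For generic $f$, the polynomials $A(f,\cdot)$ and $B(f,\cdot)$ have no common zero, and every zero of $S_f$ lies on one of the finitely many sets $V^\circ$. So the finite poles of $1/S_f$ are simple, their number is at most $\deg_xA$, and their residues $1/\mu$ belong to a fixed finite set. This proves (2.7), with $L=\deg_xB$.

**Step 4. The case where $P$ involves neither $a_k$ nor $b_k$.** Now $Q$ has degree $m\ge1$ in $(a_k,b_k)$. Let $Q_m$ be its homogeneous part of degree $m$ in these two variables. Fix a regular point $(a,b)$ at which $P$, $Q$ and $Q_m$ are nonzero, and put

$$\zeta_j=\rho_j(a,b),\qquad \gamma=\tfrac12\,|Q_m(a,b)/P(a,b)|>0.$$

Choose $\xi\in\mathbb C$ so that no $\xi+\zeta_j$ equals any $\zeta_l$.

Let $p$ be a polynomial of degree less than $D$ with value $a_j$ and derivative $b_j$ at $\zeta_j$ for $j<k$. Let $g\in\mathcal P_D$ have

* zeros of order at least three at $\zeta_0,\dots,\zeta_{k-1}$;
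* value $a_k$ and derivative $b_k$ at $\zeta_k$;
* value $a_j$ and derivative $b_j$ at $\xi+\zeta_j$, for $0\le j\le k$.

These are $5k+4\le D$ conditions. Consider $f_t=p+tg\in\mathcal P_D$ as $t\to+\infty$.

By (H2), $f_t$ and $g+p/t$ have the same nodes and steps. The step for $g$ at $\xi$ is defined and nonzero. Hence there are a closed disc $\Delta$ about $\xi$ and a constant $C$ such that

$$|1/S_{f_t}|\le C\quad\text{on }\Delta\quad\text{for all large }t. \tag{2.8}$$

Next fix $K>8R/\gamma$, and let $|x|\le K/t$. If $j<k$ and $z=\zeta_j+O(1/t)$, then $tg(z)=O(t^{-2})$ and $tg'(z)=O(1/t)$. By induction on $j$, the nodes for $f_t$ at $x$ are $\zeta_j+O(1/t)$ for $j\le k$, and the data are $(a_j,b_j)+O(1/t)$ for $j<k$. The data at the last node are $t\,(a_k,b_k)+O(1)$. Therefore, uniformly in $|x|\le K/t$,

$$\frac1{S_{f_t}(x)}=t^m\Big(\frac{Q_m(a,b)}{P(a,b)}+o(1)\Big). \tag{2.9}$$

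In particular, $|1/S_{f_t}|\ge\gamma t$ on this disc for large $t$.

For each large $t$, choose $f$ satisfying (2.7) so close to $f_t$ that $|1/S_f|\le2C$ on $\Delta$ and $|1/S_f|\ge\gamma t/2$ on $|x|\le K/t$. This is possible because (RM) for $f_t$ is defined, with nonzero step, on both closed discs.

The mean of $1/|x-c|$ over any disc of radius $r$ is at most $2/r$. By (2.7), the mean of $|\pi_f|$ over $\Delta$ is thus bounded independently of $t$. Since $\deg\pi_f\le L$, we get $|\pi_f|\le C'$ on the unit disc, with $C'$ independent of $t$. Taking the mean of $|1/S_f|$ over $|x|\le K/t$ now gives

$$\frac{\gamma t}2\le\frac{2Rt}K+C'\le\frac{\gamma t}4+C'.$$

This is false for large $t$. So the supposition of Step 3 fails, and (b) holds. □

**Remark 2.2.** (a) Invariance cannot be dropped. Steffensen's method uses the node $x+f(x)$, which violates (H2). It satisfies (1.2) with a divided difference in place of $F'$, so its limits are roots.

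(b) The field $\mathbb C$ cannot be replaced by $\mathbb R$. With $y$ the Newton iterate and $w=f(y)/f(x)$, the method

$$x\mapsto x-\Big(1+\frac{w}{1+w^2}\Big)\frac{f(x)}{f'(x)}$$

has order three. On the real line the factor in parentheses is at least $1/2$, so all limits are roots. Positive bounded corrections of a similar kind are used in [11].

Theorem 2.1 does not say how large the open set in (b) is. For the methods covered by Step 2, most polynomials of high degree are affected. These include the methods of Potra–Pták, Ostrowski and Jarratt, and the harmonic mean method.

**Corollary 2.3.** *Assume Conditions 1.1 with $k\ge1$, and let the numerator of $S$ involve $a_k$ or $b_k$. Let $f_D\in\mathcal P_D$ have independent standard complex Gaussian coefficients. Then the probability that (RM) converges falsely for $f_D$ tends to one as $D\to\infty$.*

*Proof.* We look for one stable local configuration at many places, an idea used for nodal sets in [12]. By (2.6), there is a nonempty open set $\mathcal O$ of entire functions, in the topology of locally uniform convergence, in which every polynomial has a trap.

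Fix distinct points $u_1,\dots,u_J$ on the unit circle, and put

$$g_l(z)=D^{-1/2}f_D\big(u_l(1+z/D)\big).$$

By (H2), a trap of $g_l$ gives a trap of $f_D$. Locally uniformly,

$$\mathbb E\,g_l(z)\overline{g_{l'}(w)}=\frac1D\sum_{j=0}^D(u_l\bar u_{l'})^j\Big(1+\frac zD\Big)^j\Big(1+\frac{\bar w}D\Big)^j\longrightarrow\delta_{ll'}\int_0^1e^{t(z+\bar w)}\,dt.$$

The locally bounded variances give tightness. So $g_1,\dots,g_J$ converge jointly in law to independent copies of a centered Gaussian entire function $g$.

The support of the law of $g$ is a closed linear subspace. A continuous linear functional that vanishes on it annihilates $e^{tz}$ for $0\le t\le1$, and hence all powers of $z$. The support is therefore the whole space, and $p=\mathbb P(g\in\mathcal O)>0$. It follows that

$$\limsup_{D\to\infty}\mathbb P(f_D\text{ has no trap})\le(1-p)^J.$$

Now let $J\to\infty$. □

The next result shows that the obstruction in Theorem 2.1 comes from the absence of $f''$.

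**Proposition 2.4.** *For every integer $q\ge3$, there is an affine invariant method, rational in values of $f$, $f'$ and $f''$ at finitely many nodes, that has order at least $q$ at simple roots and converges falsely for no nonconstant complex polynomial.*

*Proof.* Choose $m$ with $2^m\ge q$, and let $z=z(x)$ be the result of $m$ Newton steps from $x$. Let $T_q$ be the Taylor polynomial of degree $q$ of $\tan\log(1+w)$ at $w=0$. Define

$$w=\frac{f'(z)(x-z)}{f(x)}-1,\qquad \psi=T_q(w),\qquad \Phi(x)=x-\Big(\frac{f'(x)}{f(x)}+\frac{\psi'(x)}{1+\psi(x)^2}\Big)^{-1}. \tag{2.10}$$

By the chain rule, $\psi'$ needs only $f$, $f'$ and $f''$ at $x$ and its $m$ Newton iterates. The quantity $w$ is affine invariant, and hence so is the method.

At a root of multiplicity $\nu$, the function $w$ tends to $0$ if $\nu=1$. Otherwise it tends to $\nu\theta^{\nu-1}(1-\theta)-1$, where $\theta=(1-1/\nu)^m$. So $\psi$ is finite and real at every root. Thus $1+\psi^2\not\equiv0$, the expression in parentheses in (2.10) has a pole at every root, and $\Phi$ is a well defined rational map.

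Let $x^\star$ be a simple root, and put $e=x-x^\star$. Then $z-x^\star=O(e^q)$ and $w=O(e)$, so

$$f(x)\exp(\arctan\psi)=f(x)(1+w)+O(e^q)=f'(x^\star)\,e+O(e^q).$$

Near $x^\star$, $\Phi$ is the Newton map of this function. Hence $\Phi(x)-x^\star=O(e^q)$.

Finally, $\psi'/(1+\psi^2)$ is $1/(2i)$ times the logarithmic derivative of the rational function $(1+i\psi)/(1-i\psi)$. Its poles are therefore simple, with purely imaginary residues $r\ne0$. A finite fixed point of $\Phi$ that is not a root is such a pole, and its multiplier $1-1/r$ has modulus greater than one. An orbit can converge to it only by landing on it, which happens for at most countably many starting points. □

## 3. False Convergence Analysis II: the Methods (QNM)

Corollary 2.3 does not cover (QNM), whose numerator is $a_0$. For these methods more is true, in any dimension.

Let $\mathcal X$ and $\mathcal Y$ be Banach spaces over $\mathbb R$ or $\mathbb C$. Let $F:\mathcal X\to\mathcal Y$ be a continuous polynomial operator of degree $m+1\ge3$, with leading homogeneous part $H$. Define

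$$\kappa=\sum_i\omega_i\theta_i^m>0,\qquad d(x)=-F'(x)^{-1}F(x),\qquad J(x)=\sum_i\omega_iF'(x+\theta_id(x)). \tag{3.1}$$

**Lemma 3.1.** *Let $c\in\mathcal X$. Assume:*

(C1) *$F'(c)$ has kernel spanned by $v\ne0$ and range $\ker w$, where $0\neq w\in\mathcal Y^*$;*

(C2) *$\tau=w(F(c))\ne0$;*

(C3) *$H'(v)$ is invertible;*

(C4) *$\gamma=w\big(F''(c)[v,H'(v)^{-1}F(c)]\big)\ne0$.*

*If the spaces are real and the degree of $F$ is even, assume also $\gamma\tau<0$.*

*Then every neighborhood of $c$ contains a nonempty open set of starting points from which (QNM) is well defined and converges to a point $x_\infty$ with $F(x_\infty)\ne0$. Moreover, $F'(x_\infty)$ is singular, and*

$$\|x_n-x_\infty\|\asymp n^{-1/(m-1)}. \tag{3.2}$$

*Proof.* Choose $e\in\mathcal Y$ and $\ell\in\mathcal X^*$ with $w(e)=\ell(v)=1$. By (C1), the operator $E(x)=F'(x)+e\,\ell(\cdot)$ is invertible at $c$, and hence near $c$. We have $E(c)^{-1}e=v$ and $\ell E(c)^{-1}=w$.

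Put $\sigma(x)=1-\ell(E(x)^{-1}e)$. Then $F'(x)$ is invertible exactly when $\sigma(x)\ne0$, and

$$\sigma(c)=0,\qquad \sigma'(c)h=w(F''(c)[v,h]).$$

By the Sherman–Morrison formula, $d=\delta/\sigma$, where

$$\delta=-\sigma E^{-1}F-\ell(E^{-1}F)\,E^{-1}e$$

is analytic near $c$ and $\delta(c)=-\tau v$.

Since $F'$ is a polynomial of degree $m$, the operator $\sigma^mJ$ extends analytically to a neighborhood of $c$. Its value at $c$ is $\kappa(-\tau)^mH'(v)$, which is invertible. So the iteration map has the form

$$T(x)=x+\sigma(x)^mV(x), \tag{3.3}$$

where $V$ is analytic near $c$ and

$$\alpha:=\sigma'(c)V(c)=-\frac{\gamma}{\kappa(-\tau)^m}\ne0. \tag{3.4}$$

Consequently $\sigma(T(x))=\sigma(x)\big(1+(\alpha+o(1))\sigma(x)^{m-1}\big)$ as $x\to c$. We use the standard coordinate for a parabolic fixed point,

$$\zeta(x)=-\frac1{(m-1)\,\alpha\,\sigma(x)^{m-1}}.$$

Take $\varepsilon>0$ so small that $F\ne0$ and $V$ is bounded on $\|x-c\|\le\varepsilon$, and that at each point of this ball with $\sigma(x)\ne0$,

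$$\sigma(T(x))\neq0,\qquad|\zeta(T(x))-\zeta(x)-1|\le\tfrac12. \tag{3.5}$$

For $R>0$, let

$$U_R=\{x:\ \|x-c\|<\varepsilon/2,\ \sigma(x)\ne0,\ \operatorname{Re}\zeta(x)>R\}.$$

This open set is nonempty, because $\sigma'(c)\ne0$ and so $\sigma$ takes all small values near $c$. In the real case with $m$ odd we also need $\alpha<0$ here, and this is the assumption $\gamma\tau<0$.

Let $x_0\in U_R$. As long as the iterates stay in the ball of radius $\varepsilon$, (3.3) and (3.5) give

$$\operatorname{Re}\zeta(x_n)\ge R+\frac n2,\qquad \|x_{n+1}-x_n\|\le C\Big(R+\frac n2\Big)^{-m/(m-1)}.$$

For large $R$, the bounds on the steps have sum less than $\varepsilon/2$. By induction, the iterates stay in the ball and converge. Their limit satisfies $\sigma(x_\infty)=0$ and $F(x_\infty)\ne0$.

Summing the tail gives the upper bound in (3.2). The lower bound follows from $|\zeta(x_n)|\le|\zeta(x_0)|+3n/2$ and $|\sigma(x_n)|\le C\|x_n-x_\infty\|$. □

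**Theorem 3.2.** *Let $n\ge1$ and $D\ge3$.*

(a) *For a generic polynomial map $F:\mathbb C^n\to\mathbb C^n$ of degree $D$, every method (QNM) converges falsely.*

(b) *If $D$ is odd, the same holds for every polynomial map $F:\mathbb R^n\to\mathbb R^n$ of degree $D$, outside a proper algebraic subset, whose Jacobian determinant changes sign.*

*Proof.* Put $m=D-1$. Let $\mathcal P$ be the space of complex polynomial maps of degree at most $D$, and let $H$ denote the part of degree $D$. The hypersurface

$$\Sigma=\{(F,c)\in\mathcal P\times\mathbb C^n:\ \det F'(c)=0\}$$

is irreducible. Indeed, the substitution $(F,c)\mapsto(F(c+\cdot),c)$ identifies it with the product of an affine space and the variety of singular matrices.

With $u=\operatorname{adj}(F'(c))F(c)$, define the polynomial

$$\Psi(F,c)=\det H'(u)\cdot(\det F')'(c)\big[\operatorname{adj}(H'(u))F(c)\big].$$

Let $(F,c)\in\Sigma$ and $\Psi(F,c)\ne0$. Then $u\ne0$. So $F'(c)$ has rank $n-1$, and its adjugate is $v\,w(\cdot)$ with $v$ and $w$ as in (C1). We have $u=\tau v$, and Jacobi's formula gives $(\det F')'(c)h=w(F''(c)[v,h])$. Hence (C1)–(C4) hold.

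The polynomial $\Psi$ does not vanish identically on $\Sigma$. To see this, take $c=0$ and

$$F(x)=e_1+(x_1^2/2,\,x_2,\dots,x_n)+x_1^m\,x,$$

for which $v=e_1$, $\tau=1$, $H'(v)=\operatorname{diag}(m+1,1,\dots,1)$ and $\gamma=1/(m+1)$.

Therefore $\Sigma\cap\{\Psi=0\}$ has dimension at most $\dim\mathcal P+n-2$. For generic $F$, its fiber $Z_F\subset\mathbb C^n$ has dimension at most $n-2$, and is empty if $n=1$.

For generic $F$, the polynomial $\det F'$ is also nonconstant. Its zero set has dimension $n-1$, and so contains a point outside $Z_F$. Lemma 3.1 gives (a).

The exceptional algebraic set meets the real maps in a proper algebraic subset. For a real $F$ outside it, $Z_F\cap\mathbb R^n$ has real dimension at most $n-2$, and does not disconnect $\mathbb R^n$. If $\det F'$ changes sign, its real zero set does disconnect $\mathbb R^n$. So some real singular point lies outside $Z_F$, and Lemma 3.1 gives (b). □

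**Remark 3.3.** The mechanism begins at degree three. For $m=1$, formulas (3.3) and (3.4) remain valid, with $\gamma=\tau$ and $\alpha=1/\kappa$. For (NTM) on a quadratic operator, a step near $c$ thus multiplies $\sigma$ by about $3$, and the iterates move away from the singular set. For scalar equations, (3.3) is an elementary calculation for which we claim no novelty.

**Example 3.4.** Let $F(x)=x^3-2x-5$, $c=\sqrt{2/3}$ and $\sigma=2-3x^2$. For $.6\le x<c$ we have

$$0<\sigma\le.92,\qquad \sigma\le4.9\,(c-x),\qquad -6.1<F(x)<0.$$

The Newton iterate is $y=-(5+2x^3)/\sigma$, so $|y|\ge5.4/\sigma$, and

$$F'(x)+F'(y)=3y^2-2-\sigma\ge85/\sigma^2.$$

The step of (NTM) is therefore positive, and at most $12.2\,\sigma^2/85<.7\,(c-x)$. Hence every orbit in $[.6,c)$ increases to $c$.

The starting point $0$ is mapped to $40/59\in(.6,c)$. So all starting points near $0$ lead to $c$, although the only real root is $2.0945\ldots$

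Lemma 3.1 is local. For large right-hand sides, false convergence can occupy a whole region bounded by singular points.

**Proposition 3.5.** *Let $G$ be a continuous polynomial operator of degree $m+1\ge3$ on a real Hilbert space, with leading part $H$. Let $e$ be a unit vector, and let $\Omega$ be a nonempty bounded open set on which $G'$ is invertible. Assume that for some $c_0>0$:*

(i) *$\langle H'(h)u,u\rangle\ge c_0\|h\|^m\|u\|^2$ for all $h$ and $u$;*

(ii) *for each $z\in\partial\Omega$, there is a unit vector $w$ with $G'(z)^*w=0$ and $\langle w,e\rangle\ge c_0$.*

*Then, for all large $t$ and every $x_0\in\Omega$, (QNM) applied to $G(x)-te=0$ is well defined and converges to a point of $\partial\Omega$ that is not a solution.*

*Proof.* The positive constants $c$ and $C$ below do not depend on $x\in\Omega$ or on large $t$. Put $r=te-G(x)$ and $\delta=\operatorname{dist}(x,\partial\Omega)$. The operator $G$ is bounded on $\overline\Omega$. For $z$ and $w$ as in (ii),

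$$c_0t/2\le\langle w,r\rangle=\langle w,(G'(x)-G'(z))d\rangle\le C\|x-z\|\,\|d\|.$$

Hence $\|d\|\ge ct/\delta$, which is uniformly large.

Since $J=\kappa H'(d)+O(\|d\|^{m-1})$, assumption (i) gives

$$\langle Ju,u\rangle\ge c\|d\|^m\|u\|^2,\qquad \|J\|\le C\|d\|^m.$$

So $J$ is invertible, and the step $h=J^{-1}r$ satisfies

$$\|h\|\le Ct^{1-m}\delta^m\le\delta/2.$$

Thus the iterates remain in $\Omega$.

We also have $\langle r,h\rangle=\langle Jh,h\rangle\ge c\|r\|\,\|h\|$. For large $t$ this implies $\langle e,h\rangle\ge c\|h\|$. As $\Omega$ is bounded, the steps are summable, and the iterates converge.

The step is continuous and nonzero on $\Omega$, so the limit lies in $\partial\Omega$. It is not a solution, because $\|G\|<t$ there. □

**Example 3.6.** Let $G(x)=Wx+\|x\|^2x$, where $W$ is bounded and self-adjoint, $We=-e$, and $W\ge I$ on $e^\perp$. For large $t$, the equation $G(x)=te$ has the unique solution $\xi e$, where $\xi^3-\xi=t$. Assumption (i) is clear, and

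$$G'(x)=W+\|x\|^2I+2\langle x,\cdot\rangle x\ge W.$$

So the spectrum of $G'(x)$ below $1$ consists of at most one simple eigenvalue.

Let $\Omega$ be the set where $G'(x)$ has a negative eigenvalue. It lies in the unit ball, it contains the ball $\|x\|<1/\sqrt3$, and $G'$ is invertible on it. At a point of $\partial\Omega$, a unit null vector $w$ of $G'$ satisfies

$$0\ge\langle Ww,w\rangle\ge1-2\langle w,e\rangle^2,$$

which gives (ii). Hence, for large $t$, (NTM) converges to a non-solution from every starting point in $\Omega$.

## Conclusion

Among locally convergent, rational, affine invariant methods without memory that use only $f$ and $f'$, the relaxed Newton methods are the only ones free of false convergence on complex polynomials. Order three cannot be combined with this property in that class, however many evaluations are made. With $f''$, every order can.

For (NTM) and the other positive quadrature variants, false convergence is generic among complex polynomial systems of degree at least three. Convergence of their iterates is therefore not evidence of a solution unless it is supported by a residual test or by a semilocal criterion such as those of [2], [15].
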